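\documentclass[aps,pre,preprint]{revtex4-1}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Eh}{\widehat{\mathrm{E}}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\toP}{\overset{p}{\rightarrow}}
\newcommand{\toD}{\overset{d}{\rightarrow}}

\begin{document}

\title{A short proof of asymptotic normality for debiased hazard-ratio estimators under kernel-based adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Hayakawa and Asai proposed estimating hazard ratios with an exponential hazard model whose covariate term lies in a reproducing-kernel Hilbert space, and removing the regularization bias with a score built from a ridge-regularized Hessian. They justified asymptotic normality by verifying the hypotheses of a general theorem of debiased machine learning, which required a preliminary estimator converging at rate $n^{-\beta}$ with $\beta>9/22$. Here we prove the result directly. We show that the ridge weights converge in norm, after which one Taylor expansion and two Hilbert-space sample means suffice. The proof uses no empirical-process theory, covers $\beta>1/4$, and applies with or without cross fitting. It also yields the convergence rate of the empirical Hessian, previously an assumption, and extends to the model with a latent variable. The original orthogonality and score-regularity statements follow from the same two lemmas.
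\end{abstract}

\keywords{survival analysis; hazard ratio; debiased machine learning; kernel method; Tikhonov regularization}

\maketitle

\section{Introduction}
Hazard ratios from the Cox model are hard to read causally, because the composition of the risk set changes during follow-up \cite{Hernan2010,Martinussen2020}. In response, Hayakawa and Asai \cite{HA} studied a model in which a function of time-dependent covariates, learned by a kernel method, takes the place of the baseline hazard. Regularizing this function biases the maximum-likelihood (ML) estimator of the hazard ratios. Their main result is that a score corrected with a ridge-regularized Hessian removes the bias and gives an asymptotically normal estimator.

Their argument has three parts. They show that the score is Neyman near-orthogonal (their Proposition 2). They then bound its increments and second derivatives by expanding products of resolvents term by term (their Proposition 4). Finally, they invoke the theory of debiased machine learning (DML) for nonlinear scores \cite{DML}, which relies on cross fitting, covering numbers and maximal inequalities. Cross-fitted DML is also the route taken in recent work on partially linear Poisson models \cite{Zhou2026} and high-dimensional Cox models \cite{Fan2026}. We know of no other proof for the estimator of Ref.~\cite{HA}.

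In the present study, we replace all three parts with a direct calculation. Its basis is that the Hessian enters the score only through a weight, and that under the existing assumptions this weight converges in the norm of the Hilbert space. The empirical gradient at the true parameter is $O_p(n^{-1/2})$ in the same norm. The effect of estimating the weight is therefore negligible by the Cauchy--Schwarz inequality, whatever data were used to estimate it.

The ingredients have clear precedents. Our expansion is the Hilbert-space counterpart of those for the desparsified lasso \cite{vdG2014} and the decorrelated score \cite{NingLiu2017}, which also avoid sample splitting and use $\ell_1$--$\ell_\infty$ duality at the corresponding step. The convergence of the weight is the classical convergence of Tikhonov regularization to the minimum-norm solution \cite{Engl1996}. Regularized debiasing weights are studied in Refs.~\cite{Hirshberg2021,Singh2021,Bennett2023}, weights defined by the Hessian of a general loss in Ref.~\cite{vdL2025}, and Hilbert--Schmidt bounds for empirical covariance operators in Ref.~\cite{Fukumizu2007}. Our contribution is to combine these ideas into an elementary proof for the present estimator. No result from these works or from Ref.~\cite{HA} is used as a step.

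We proceed in the following order. Section \ref{sec_model} sets up the model. Section \ref{sec_main} defines the estimator and states the main result (Proposition 1). Section \ref{sec_orth} recovers the intermediate statements of Ref.~\cite{HA} (Propositions 2 and 3), which the main proof does not need. Section \ref{sec_latent} treats a latent variable (Proposition 4), and section \ref{sec_disc} discusses limitations. The proof of the main result is complete in Appendices \ref{app_reg}--\ref{app_main}. Table \ref{table1} collects the notation.

\section{Theories and Methods}
\subsection{Exponential hazard model and its derivatives}\label{sec_model}
Let $D_1,\ldots,D_n$ be independent copies of a record $D=(T,C,A,X)$, consisting of an event time, a censoring time, and measurable treatment and covariate processes. The treatment $A_t\in\{0,1\}^q$ has at most one nonzero entry. Put $U=T\land C$, and let $N$ be the indicator that the event is observed. The hazard is modeled as $\exp(\theta'A_t+f(X_t))$. Here $\theta\in\R^q$, and $f$ belongs to $\mathcal F=\mathcal H_k$, the separable reproducing-kernel Hilbert space (RKHS) of a bounded measurable kernel $k$. Finite sums of such kernels, including a constant one, are again of this type.

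In the Hilbert space $\R^q\times\mathcal F$, write $w=(\theta,f)$ and $\xi_t=(A_t,k(X_t,\cdot))$. The negative log-likelihood of one record is then
\begin{equation}
\ell(D;w)=-N\langle w,\xi_T\rangle+\int_0^U e^{\langle w,\xi_t\rangle}\,dt. \label{loss}
\end{equation}
We usually omit the argument $D$.

\noindent{\bf Assumption 1 (correct specification).} {\it There is $w^*=(\theta^*,f^*)$ such that, for every measurable $\psi\geq0$,}
\begin{equation}
\E[N\psi(T,A_T,X_T)]=\E\int_0^U\psi(t,A_t,X_t)\,e^{\langle w^*,\xi_t\rangle}\,dt. \label{hazard}
\end{equation}

\noindent{\bf Remark 1-1.} Eq.~(\ref{hazard}) says, in integrated form, that the hazard is $e^{\langle w^*,\xi_t\rangle}$. It is all that we need from noninformative censoring and Assumptions 4--8 of Ref.~\cite{HA}.

\noindent{\bf Remark 1-2.} With $u_t=\langle w-w^*,\xi_t\rangle$, Eq.~(\ref{hazard}) gives
\[
\E[\ell(w)-\ell(w^*)]=\E\int_0^Ue^{\langle w^*,\xi_t\rangle}(e^{u_t}-1-u_t)\,dt\geq0,
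\]
so that ML targets the true hazard. Proposition 1 of Ref.~\cite{HA} adds a counterfactual reading of $\theta^*$. That statement concerns the meaning of the parameter, and we neither use nor reprove it.

Fix a compact convex set $\Theta$ with $\theta^*$ in its interior, and let $\Omega$ be the product of $\Theta$ and a closed ball centered at $f^*$.

\noindent{\bf Lemma 1 (regularity).} {\it Under Assumption 1, $\ell$ is smooth in $w$ in the Fr\'echet sense, and there is $B=B(D)$ with $\E[B^2]<\infty$ such that}
\begin{equation}
\|\nabla\ell(w)\|,\quad\|\nabla^2\ell(w)\|_{\rm HS},\quad\|\nabla^3\ell(w)\|\ \leq\ B\qquad(w\in\Omega). \label{envelope}
\end{equation}
{\it Moreover, $\E\nabla\ell(w^*)=0$, and $H^*=\E\nabla^2\ell(w^*)$ is positive semidefinite.}

\begin{proof}
Given in Appendix \ref{app_reg}.
\end{proof}

\subsection{Asymptotic normality of the debiased estimator}\label{sec_main}
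Let $H$ be a self-adjoint operator on $\R^q\times\mathcal F$, with blocks $H_{\theta\theta},H_{\theta f},H_{f\theta},H_{ff}$, and let $\zeta>0$. Whenever the inverse exists, define
\begin{equation}
\rho_H=(H_{ff}+\zeta)^{-1}H_{f\theta},\qquad V_H=\begin{pmatrix}I\\-\rho_H\end{pmatrix},\qquad \phi(\theta,\eta)=V_H'\nabla\ell(\theta,f),\label{score}
\end{equation}
where $\eta=(f,H)$. Written out, $\phi=\partial_\theta\ell-H_{\theta f}(H_{ff}+\zeta)^{-1}\partial_f\ell$, which is the score of Ref.~\cite{HA}. The normal equation $H_{f\theta}-H_{ff}\rho_H=\zeta\rho_H$ gives the exact identity
\begin{equation}
V_H'H\begin{pmatrix}0\\u\end{pmatrix}=\zeta\rho_H'u\qquad(u\in\mathcal F).\label{normal}
\end{equation}

\noindent{\bf Assumption 2 (range condition and nondegeneracy).} {\it There is a linear map $\rho:\R^q\to\mathcal F$ with $H^*_{f\theta}=H^*_{ff}\rho$. We take its columns orthogonal to $\ker H^*_{ff}$, which can be arranged by projection. With}
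\[
V^*=\begin{pmatrix}I\\-\rho\end{pmatrix},\qquad\phi^*=V^{*\prime}\nabla\ell(w^*),
\]
{\it the matrices $J=H^*_{\theta\theta}-\rho'H^*_{f\theta}$ and $\Gamma=\E[\phi^*\phi^{*\prime}]$ are nonsingular.}

\noindent{\bf Lemma 2 (convergence of the weight).} {\it If $\epsilon=\|H-H^*\|\leq\zeta/2$, then $\|(H_{ff}+\zeta)^{-1}\|\leq2/\zeta$ and, for every linear $b:\R^q\to\mathcal F$,}
\begin{equation}
\|\rho_H-\rho\|\leq2(1+\|\rho\|)\frac{\epsilon}{\zeta}+2\|\rho-H^*_{ff}b\|+4\zeta\|b\|.\label{ridge}
\end{equation}
{\it Consequently, $\|\rho_H-\rho\|\to0$ as $\zeta\to0$ and $\epsilon/\zeta\to0$.}

\begin{proof}
Given in Appendix \ref{app_ridge}.
\end{proof}

To define the estimator, partition the subjects into folds $\mathcal I_1,\ldots,\mathcal I_M$, with $M\geq1$ fixed. For each fold, choose a training set $\mathcal J_m$ containing at least a fixed positive fraction of the subjects. These index sets are chosen without reference to the data. Let $\widehat w_m=(\widehat\theta_m,\widehat f_m)$ be a preliminary estimator, such as the regularized ML estimator. Let $\widehat H_m$ be the average of $\nabla^2\ell(D_i;\widehat w_m)$ over $i\in\mathcal J_m$, and put $\widehat\eta_m=(\widehat f_m,\widehat H_m)$. The debiased estimator $\overline\theta$ is a zero of
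\begin{equation}
\Psi_n(\theta)=\frac1n\sum_{m=1}^M\sum_{i\in\mathcal I_m}\phi(D_i;\theta,\widehat\eta_m).
\end{equation}
With $\widehat\phi_i=\phi(D_i;\overline\theta,\widehat\eta_m)$ for $i\in\mathcal I_m$, its covariance is estimated by
\begin{equation}
\widehat\Sigma=\widehat J^{-1}\Big(\frac1{n^2}\sum_{i=1}^n\widehat\phi_i\widehat\phi_i'\Big)\widehat J^{-1\prime},\qquad\widehat J=\partial_\theta\Psi_n(\overline\theta).
\end{equation}

\noindent{\bf Assumption 3 (preliminary rate).} {\it For some $0<\beta<1/2$ and every $m$, $\|\widehat w_m-w^*\|=O_p(n^{-\beta})$.}

\noindent{\bf Proposition 1 (main result).} {\it Let Assumptions 1--3 hold, and take $\zeta=cn^{-\alpha}$ with $c>0$ and}
\begin{equation}
\tfrac12-\beta<\alpha<\beta.\label{range}
\end{equation}
{\it With probability tending to one, $\Psi_n$ has exactly one zero in $\R^q$. This zero, and more generally any $\overline\theta$ with $\Psi_n(\overline\theta)=o_p(n^{-1/2})$, satisfies}
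\begin{equation}
\sqrt n(\overline\theta-\theta^*)=-\frac1{\sqrt n}\sum_{i=1}^nJ^{-1}\phi^*(D_i)+o_p(1)\ \toD\ \mathrm{Normal}(0,J^{-1}\Gamma J^{-1}),\label{clt}
\end{equation}
\begin{equation}
n\widehat\Sigma\toP J^{-1}\Gamma J^{-1},\qquad\widehat\Sigma^{-1/2}(\overline\theta-\theta^*)\toD\mathrm{Normal}(0,I).\label{student}
\end{equation}

\begin{proof}
Given in Appendix \ref{app_main}.
\end{proof}

\noindent{\bf Remark 2-1.} The range obtained in Ref.~\cite{HA} is
\begin{equation}
\tfrac12-\beta<\alpha<\min\{(4\beta-1)/7,\ \beta/2\},\label{oldrange}
\end{equation}
which is nonempty only for $\beta>63/154=9/22$. The range (\ref{range}) contains it and is nonempty for every $\beta>1/4$.

\noindent{\bf Remark 2-2.} The range condition and Assumption 3 are parts of Assumption 9 of Ref.~\cite{HA}. The rate for $\widehat H_m$, also assumed there, is derived in Appendix \ref{app_main}. The nondegeneracy assumed there concerns the Jacobian and covariance of $\phi$ at $(\theta^*,(f^*,H^*))$, which converge to $J$ and $\Gamma$ by Lemma 2. We have therefore added no hypothesis.

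\noindent{\bf Remark 2-3.} The cross-fitting scheme of Ref.~\cite{HA} is one admissible choice of $\mathcal I_m$ and $\mathcal J_m$. Another is $M=1$ with all subjects used for training.

\noindent{\bf Remark 2-4.} Eq.~(\ref{student}) is the conclusion stated in Step 3 of the algorithm of Ref.~\cite{HA}. An earlier passage there writes the conclusion as $\sqrt n\|\widehat\theta-\theta^*\|\toP0$. This is incompatible with a nondegenerate normal limit and should be read as $O_p(1)$.

\subsection{Orthogonality and score regularity}\label{sec_orth}
For completeness, we also prove the intermediate results of Ref.~\cite{HA}. The differentiability assertions of their Proposition 2 are contained in Lemma 1. The rest of that proposition and their Proposition 4 are parts (i) and (ii) below. Put $\eta^*=(f^*,H^*)$ and $\epsilon_n=c_1n^{-\beta}$, with $c_1>0$ and $0<\beta<1/2$. Let $\mathcal N_n$ be the set of pairs $(f,H)$ with $H$ self-adjoint and $\|f-f^*\|,\|H-H^*\|\leq\epsilon_n$.

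\noindent{\bf Proposition 2 (near-orthogonality and the DML conditions).} {\it Let Assumptions 1 and 2 hold, and take $\zeta=cn^{-\alpha}$ with $\alpha>1/2-\beta$.}

\noindent{\it (i) We have $\E\phi(\theta^*,\eta^*)=0$ and, for all $\eta\in\mathcal N_n$,}
\[
\|\partial_\eta\E\phi(\theta^*,\eta^*)[\eta-\eta^*]\|\leq\|\rho\|\zeta\epsilon_n=o(n^{-1/2}).
\]

\noindent{\it (ii) Suppose also that $\beta-\alpha>1/4$. Choose $\gamma\in(1/4,\beta-\alpha)$, and set $\tau_n=n^{-\gamma}$ and $\delta_n=1/\ln n$. Then, for large $n$,}
\begin{gather*}
\sup_{\eta\in\mathcal N_n,\ \theta\in\Theta}\|\E[\phi(\theta,\eta)-\phi(\theta,\eta^*)]\|\leq\delta_n\tau_n,\\
r_n\ln^{1/2}(1/r_n)\leq\delta_n,\quad\text{where}\quad r_n^2=\sup_{\eta\in\mathcal N_n,\ \|\theta-\theta^*\|\leq\tau_n}\E\|\phi(\theta,\eta)-\phi(\theta^*,\eta^*)\|^2,\\
\sup_{r\in(0,1),\ \eta\in\mathcal N_n,\ \|\theta-\theta^*\|\leq\tau_n}\|\partial_r^2\E\phi(\theta^*+r(\theta-\theta^*),\eta^*+r(\eta-\eta^*))\|\leq\delta_nn^{-1/2}.
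\end{gather*}

\begin{proof}
Given in Appendix \ref{app_orth}.
\end{proof}

\noindent{\bf Remark 3.} Part (ii) covers the whole range (\ref{oldrange}), on which $\beta-\alpha>(3\beta+1)/7>1/4$.

Proposition 3 of Ref.~\cite{HA} introduces a second score, based on inverse-probability weights. Fix a treatment $j$. Let $\mu_j(G)$ and $\mu_0(G)$ be the expected times at risk spent with $X_t\in G$ under treatment $j$ and under no treatment, respectively. For a function $g$, set
\begin{align*}
u_g(a,x)&=a_j(1+e^{-g(x)})-\mathbf 1\{a=0\}(1+e^{g(x)}),\\
\phi_j(\theta,(f,g))&=Ne^{-\theta'A_T}u_g(A_T,X_T)-\int_0^Uu_g(A_t,X_t)e^{f(X_t)}dt.
\end{align*}
Orthogonality of this score follows from an exact product formula, of a kind familiar for models with a log link \cite{Robins2001,Zhou2026}.

\noindent{\bf Proposition 3 (inverse-probability score).} {\it Let Assumption 1 hold, and suppose that $d\mu_j=e^{g^*}d\mu_0$. For $f\in\mathcal F$ and $g$ such that $\E\int_0^U|u_g(A_t,X_t)|dt<\infty$,}
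\begin{equation}
\E\phi_j(\theta^*,(f,g))=\int(e^{f^*}-e^f)(e^{g^*-g}-1)(1+e^g)\,d\mu_0.\label{product}
\end{equation}
{\it This vanishes if $f=f^*$ or $g=g^*$, and $\phi_j$ is Neyman orthogonal at $(f^*,g^*)$.}

\begin{proof}
Given in Appendix \ref{app_orth}.
\end{proof}

\subsection{Extension to a latent variable}\label{sec_latent}
Ref.~\cite{HA} also allows an unobserved $Z\in\{0,1\}$ that adds $\kappa Z$ to the log hazard and has a logistic prior given $X_0$. Enlarge $\mathcal F$ by Euclidean coordinates for $\kappa$ and the prior coefficients, and let $f$ denote the whole nuisance vector. The loss becomes
\begin{equation}
\ell=-\ln(e^{-\ell_0}+e^{-\ell_1}),\qquad\ell_z=-N\langle w,\xi_{T,z}\rangle+\int_0^Ue^{\langle w,\xi_{t,z}\rangle}dt+\ln(1+e^{-\langle w,\omega_z\rangle}).\label{latent}
\end{equation}
Here $\xi_{t,z}$ is $\xi_t$ with $z$ appended in the $\kappa$ coordinate, and $\omega_z$ equals $(2z-1)(1,X_0)$ in the prior coordinates and zero elsewhere. The score and the estimator are defined as before.

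\noindent{\bf Proposition 4 (latent-variable model).} {\it Suppose that Eq.~(\ref{hazard}) holds with $\xi_{t,Z}$ in place of $\xi_t$, and that $w^*$ minimizes $\E\ell$. Suppose also that either $\E\|X_0\|^6<\infty$ or, as in Ref.~\cite{HA}, the first three derivatives of $\ell$ are bounded on $\Omega$. Then the conclusions of Lemma 1 hold, and under Assumption 2 so do those of Proposition 2. Under Assumptions 2 and 3 and Eq.~(\ref{range}), the following also hold.}

\noindent{\it (i) Every consistent $\overline\theta$ with $\Psi_n(\overline\theta)=o_p(n^{-1/2})$ satisfies Eqs.~(\ref{clt}) and (\ref{student}).}

\noindent{\it (ii) With probability tending to one, $\Psi_n$ has exactly one zero in a certain fixed ball about $\theta^*$. This zero is such an estimator, and so is the result of one Newton step from any $\widehat\theta=\theta^*+O_p(n^{-\beta})$.}

\noindent{\it (iii) If $\theta^*$ is the only zero in $\Theta$ of $\Psi(\theta)=V^{*\prime}\E\nabla\ell(\theta,f^*)$, then every $\overline\theta\in\Theta$ with $\Psi_n(\overline\theta)=o_p(1)$ is consistent.}

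\begin{proof}
Given in Appendix \ref{app_latent}.
\end{proof}

\noindent{\bf Remark 4.} The hypothesis of (iii) follows from the identification condition in Assumption 3.3 of Ref.~\cite{DML}, which Ref.~\cite{HA} adopts. The Newton step in (ii) is the linearized solution used there in computation. Positivity of $\widehat H_m$, which can fail in this model, is not required.

\section{Discussion}\label{sec_disc}
The earlier analysis bounds the resolvent $(H_{ff}+\zeta)^{-1}$ and the operators next to it separately, and loses a power of $\zeta$ at each occurrence. In our proof the resolvent is estimated once, in Lemma 2. After that, the score is a convergent weight applied to the gradient of the likelihood. Its error consists of a ridge bias of order $n^{-\alpha-\beta}$, a Taylor remainder of order $n^{-2\beta}$, and the product of a vanishing weight error with a sample mean of order $n^{-1/2}$. This accounts for both the shorter proof and the wider range of rates.

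The argument depends on two strong hypotheses inherited from Ref.~\cite{HA}: convergence of the preliminary estimator in the RKHS norm, and the range condition. We have not derived the preliminary rate for any particular learner. For learners that converge only in mean square, our reason for dispensing with cross fitting does not apply. The results are asymptotic and concern a fixed distribution, so they do not say whether cross fitting helps in samples of practical size.

\appendix

\begin{table}[h]
\caption{Notation\label{table1}}
\begin{tabular}{|l|l|}
\hline
{\bf Symbol}&{\bf Meaning}\\
\hline\hline
$\|\cdot\|$, $\|\cdot\|_{\rm HS}$&Hilbert-space or operator norm; Hilbert--Schmidt norm\\
$V'$, $I$&Adjoint of $V$; identity matrix or operator\\
$\nabla^j\ell$&$j$th Fr\'echet derivative with respect to $w$\\
$\partial_\eta(\cdot)[v]$&Gateaux derivative in the direction $v$\\
$\Eh_{\mathcal I}$, $p_{\mathcal I}$&$n^{-1}\sum_{i\in\mathcal I}$ and $|\mathcal I|/n$, written $\Eh_m$ and $p_m$ for $\mathcal I=\mathcal I_m$\\
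$\widehat\rho_m$, $\widehat V_m$&$\rho_H$ and $V_H$ at $H=\widehat H_m$\\
$a\lesssim b$&$a$ is at most $b$ times a nonrandom constant independent of $n$\\
\hline
\end{tabular}
\end{table}

\section{Proof of Lemma 1}\label{app_reg}
\begin{proof}
Since $\|\xi_t\|$ is bounded by a constant, Eq.~(\ref{loss}) can be differentiated under the integral:
\[
\nabla^j\ell(w)=\int_0^Ue^{\langle w,\xi_t\rangle}\xi_t^{\otimes j}\,dt-\mathbf 1\{j=1\}N\xi_T.
\]
The Hilbert--Schmidt norm of $\xi_t^{\otimes j}$ is $\|\xi_t\|^j$, so a constant multiple of $1+U$ serves as $B$. The true hazard is at least some $h_0>0$. Taking $\psi=t^{p-1}$ in Eq.~(\ref{hazard}) gives $h_0\E[U^p]/p\leq\E[U^{p-1}]$, and by induction all moments of $U$ are finite. Applying Eq.~(\ref{hazard}) to the positive and negative parts of $\langle v,\xi_t\rangle$, for arbitrary $v$, gives $\E\nabla\ell(w^*)=0$. Positivity of $H^*$ is read off the formula for $j=2$.
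\end{proof}

\section{Proof of Lemma 2}\label{app_ridge}
\begin{proof}
Put $\Delta=H-H^*$. Since $H_{ff}+\zeta\geq\zeta/2$, its inverse $R$ has norm at most $2/\zeta$. It follows that $RH^*_{ff}=I-R(\Delta_{ff}+\zeta)$ has norm at most $4$. The range condition gives
\[
\rho_H-\rho=R(\Delta_{f\theta}-\Delta_{ff}\rho)-\zeta R(\rho-H^*_{ff}b)-\zeta RH^*_{ff}b,
\]
and bounding the three terms yields Eq.~(\ref{ridge}). The columns of $\rho$ lie in $(\ker H^*_{ff})^\perp$, which is the closure of the range of $H^*_{ff}$. We can therefore fix $b$ to make the middle term of Eq.~(\ref{ridge}) as small as we wish, and the other two terms then tend to zero.
\end{proof}

\section{Proof of Proposition 1}\label{app_main}
\begin{proof}
{\bf Step 1: Two sample means.} Independent centered random elements of a Hilbert space satisfy $\E\|\sum_iY_i\|^2=\sum_i\E\|Y_i\|^2$. Apply this to $\nabla\ell(w^*)$, and to $\nabla^2\ell(w^*)-H^*$ in the Hilbert--Schmidt norm. By Markov's inequality and the bound on $\nabla^3\ell$, for any of our index sets $\mathcal I$,
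\begin{equation}
\Eh_{\mathcal I}\nabla\ell(w^*)=O_p(n^{-1/2}),\qquad\|\Eh_{\mathcal I}\nabla^2\ell(w)-p_{\mathcal I}H^*\|\leq O_p(n^{-1/2})+\Eh_{\mathcal I}[B]\,\|w-w^*\|.\label{means}
\end{equation}
The second bound holds simultaneously for all $w\in\Omega$, so $w$ may depend on the data. Taking $\mathcal I=\mathcal J_m$ and $w=\widehat w_m$ gives $\|\widehat H_m-H^*\|=O_p(n^{-\beta})$. Since $0<\alpha<\beta$, Lemma 2 shows that $\widehat V_m$ exists with probability tending to one and that
\begin{equation}
\|\widehat V_m-V^*\|\toP0.\label{weights}
\end{equation}

{\bf Step 2: The score and its Jacobian.} Put $G_m=\Eh_m\nabla\ell(w^*)$ and $v_m=(0,\widehat f_m-f^*)$. By Eq.~(\ref{means}) and the rate for $\widehat H_m$,
\[
\Eh_m\nabla\ell(\theta^*,\widehat f_m)=G_m+\int_0^1\Eh_m\nabla^2\ell(w^*+rv_m)\,v_m\,dr=G_m+p_m\widehat H_mv_m+O_p(n^{-2\beta}).
\]
Apply $\widehat V_m'$, use Eq.~(\ref{normal}), and sum over the folds:
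\[
\Psi_n(\theta^*)=\frac1n\sum_{i=1}^n\phi^*(D_i)+\sum_m(\widehat V_m-V^*)'G_m+\zeta\sum_mp_m\widehat\rho_m'(\widehat f_m-f^*)+O_p(n^{-2\beta}).
\]
The second term is $o_p(1)O_p(n^{-1/2})$ by Eqs.~(\ref{means}) and (\ref{weights}). The third is $O_p(n^{-\alpha-\beta})$. As $2\beta>\alpha+\beta>1/2$, we obtain
\begin{equation}
\Psi_n(\theta^*)=\frac1n\sum_{i=1}^n\phi^*(D_i)+o_p(n^{-1/2}).\label{value}
\end{equation}
The Jacobian $\partial_\theta\Psi_n(\theta)$ is the $\theta$ block of $\sum_m\widehat V_m'\Eh_m\nabla^2\ell(\theta,\widehat f_m)$, and $J$ is the $\theta$ block of $V^{*\prime}H^*$. Eqs.~(\ref{means}) and (\ref{weights}) therefore give, uniformly in $\theta\in\Theta$,
\begin{equation}
\|\partial_\theta\Psi_n(\theta)-J\|\leq o_p(1)+L_n\|\theta-\theta^*\|,\qquad L_n=\sum_m\|\widehat V_m\|\,\Eh_m[B]\toP\|V^*\|\,\E[B].\label{slope}
\end{equation}

{\bf Step 3: Solving the equation.} At most one treatment is active, so $e^{\theta'A_t}=1+\sum_jA_{j,t}(e^{\theta_j}-1)$. Hence $\Psi_n$ is affine in $(e^{\theta_1},\ldots,e^{\theta_q})$, and
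\[
\Psi_n(\theta)=\Psi_n(\theta^*)+\partial_\theta\Psi_n(\theta^*)\,(e^{\theta-\theta^*}-1)\qquad(\theta\in\R^q),
\]
where the last factor is formed coordinatewise. Since $\partial_\theta\Psi_n(\theta^*)\toP J$ and $\Psi_n(\theta^*)=O_p(n^{-1/2})$, there is exactly one zero with probability tending to one. Any $\overline\theta$ with $\Psi_n(\overline\theta)=o_p(n^{-1/2})$ satisfies
\[
e^{\overline\theta-\theta^*}-1=-J^{-1}\Psi_n(\theta^*)+o_p(n^{-1/2}).
\]
Use $\ln(1+x)=x+O(x^2)$, Eq.~(\ref{value}) and the central limit theorem in $\R^q$ to obtain Eq.~(\ref{clt}).

{\bf Step 4: The covariance.} Eq.~(\ref{slope}) gives $\widehat J\toP J$. For $w,\widetilde w\in\Omega$ and any weights $V,\widetilde V$, Eq.~(\ref{envelope}) gives
\begin{equation}
\|V'\nabla\ell(w)-\widetilde V'\nabla\ell(\widetilde w)\|\leq B\,\big(\|V-\widetilde V\|+\|\widetilde V\|\,\|w-\widetilde w\|\big).\label{lipschitz}
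\end{equation}
Thus $\|\widehat\phi_i-\phi^*(D_i)\|\leq a_nB(D_i)$ for all $i$, with a common $a_n=o_p(1)$. The averages of $\widehat\phi_i\widehat\phi_i'$ and of $\phi^*(D_i)\phi^*(D_i)'$ then differ by at most $a_n(a_n+2\|V^*\|)\,n^{-1}\sum_iB(D_i)^2=o_p(1)$. The latter average tends to $\Gamma$ by the law of large numbers, and Eq.~(\ref{student}) follows.
\end{proof}

\section{Proofs of Propositions 2 and 3}\label{app_orth}
\begin{proof}[Proof of Proposition 2]
For $\eta=(f,H)\in\mathcal N_n$, put $\Delta=H-H^*$. Let $\rho_r$ and $V_r$ be the weights in Eq.~(\ref{score}) for the operator $H^*+r\Delta$, and let $R_r$ be the corresponding resolvent. Put $G(r)=\E\nabla\ell(w^*+r(w-w^*))$, where $w=(\theta,f)$. The expected score along the segment is $V_r'G(r)$, and $G(0)=0$. Dots denote derivatives in $r$, which pass under the expectation by Eq.~(\ref{envelope}).

(i) For $\theta=\theta^*$, the derivative at $r=0$ is $V_0'\dot G(0)=\zeta\rho_0'(f-f^*)$ by Eq.~(\ref{normal}). Moreover, $\|\rho_0\|=\|(H^*_{ff}+\zeta)^{-1}H^*_{ff}\rho\|\leq\|\rho\|$.

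(ii) Put $s=\epsilon_n/\zeta$. For large $n$ we have $\epsilon_n\leq s\leq1/2$, and $s=o(\delta_n\tau_n)$. Lemma 2 with $b=0$ gives $\|V_r\|\lesssim1$. Differentiating the normal equation twice gives
\[
\dot\rho_r=R_r(\Delta_{f\theta}-\Delta_{ff}\rho_r),\qquad\ddot\rho_r=-2R_r\Delta_{ff}\dot\rho_r,
\]
so that $\|\dot V_r\|\lesssim s$ and $\|\ddot V_r\|\lesssim s^2$. By Eq.~(\ref{lipschitz}), the first supremum in the statement is $\lesssim s$, and $r_n\lesssim\tau_n$. This proves the first two bounds. For $\|\theta-\theta^*\|\leq\tau_n$, Eq.~(\ref{envelope}) gives $\|G\|,\|\dot G\|\lesssim\tau_n$ and $\|\ddot G\|\lesssim\tau_n^2$. By the product rule,
\[
\|\partial_r^2(V_r'G(r))\|\lesssim s^2\tau_n+s\tau_n+\tau_n^2\lesssim n^{-2\gamma}=o(\delta_nn^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition 3]
By Eq.~(\ref{hazard}),
\[
\E\phi_j(\theta^*,(f,g))=\int(e^{f^*}-e^f)\{(1+e^{-g})\,d\mu_j-(1+e^g)\,d\mu_0\}.
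\]
Substituting $d\mu_j=e^{g^*}d\mu_0$ gives Eq.~(\ref{product}). The partial derivatives in $f$ and $g$ at $(f^*,g^*)$ vanish, because the expectation is zero when either argument is at its true value. Along any bounded joint direction the expectation is $O(r^2)$, because $(1+e^{g^*})d\mu_0=d\mu_0+d\mu_j$ is a finite measure.
\end{proof}

\section{Proof of Proposition 4}\label{app_latent}
\begin{proof}
The hazard is still bounded below, so $U$ has all moments, as in Appendix \ref{app_reg}. Put $Y=1+U+\|X_0\|$. The first three derivatives of $u\mapsto\ln(1+e^{-u})$ are bounded, and hence $\|\nabla^j\ell_z\|_{\rm HS}\lesssim Y^j$ on $\Omega$ for $j=1,2,3$. With the posterior probabilities $\pi_z=e^{\ell-\ell_z}\in[0,1]$,
\[
\nabla\ell=\sum_z\pi_z\nabla\ell_z,\qquad\nabla\pi_z=\pi_z(\nabla\ell-\nabla\ell_z).
\]
Therefore $\nabla^j\ell$ is a finite sum, with bounded coefficients, of tensor products of derivatives of $\ell_0$ and $\ell_1$ whose orders total $j$. If $\E\|X_0\|^6<\infty$, a multiple of $Y^3$ serves as $B$.

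If instead the derivatives are assumed bounded, only the Hilbert--Schmidt bound needs checking. The same formulas bound the $\mathcal H_k\times\mathcal H_k$ block of the Hessian by a multiple of $(1+U)^2$ in that norm, since $\omega_z$ has no component in $\mathcal H_k$. The other blocks have bounded rank, so their operator norms control their Hilbert--Schmidt norms.

In both cases, $\E\nabla\ell(w^*)=0$ and $H^*\geq0$ are the first- and second-order conditions for a minimum. This establishes the conclusions of Lemma 1. Lemma 2, Proposition 2, and Steps 1, 2 and 4 of Appendix \ref{app_main} use no other property of the loss. It remains to replace Step 3.

(i) Integrating Eq.~(\ref{slope}) along a segment gives $\Psi_n(\overline\theta)-\Psi_n(\theta^*)=(J+o_p(1))(\overline\theta-\theta^*)$. Eq.~(\ref{value}) then yields Eq.~(\ref{clt}), and Step 4 yields Eq.~(\ref{student}).

(ii) Take a closed ball in $\Theta$ about $\theta^*$, of radius $r$ with $r\|J^{-1}\|\|V^*\|\E[B]<1/4$. With probability tending to one, $\|I-J^{-1}\partial_\theta\Psi_n\|\leq1/2$ on this ball and $\|J^{-1}\Psi_n(\theta^*)\|\leq r/2$. The map $\theta\mapsto\theta-J^{-1}\Psi_n(\theta)$ is then a contraction of the ball into itself. Its unique fixed point lies within $2\|J^{-1}\Psi_n(\theta^*)\|=o_p(1)$ of $\theta^*$.

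The Newton step from $\widehat\theta$ has length $O_p(n^{-\beta})$ by Eqs.~(\ref{value}) and (\ref{slope}). Since $\partial_\theta\Psi_n$ is $L_n$-Lipschitz on $\Theta$, the value of $\Psi_n$ after the step is $O_p(n^{-2\beta})=o_p(n^{-1/2})$.

(iii) Eqs.~(\ref{weights}) and (\ref{lipschitz}) and the law of large numbers give $\Psi_n(\theta)\toP\Psi(\theta)$ for each $\theta\in\Theta$. Both functions are Lipschitz on $\Theta$, with constants at most $L_n$ and $\|V^*\|\E[B]$, so the convergence is uniform on this compact set. Outside any neighborhood of $\theta^*$, the continuous function $\|\Psi\|$ is bounded away from zero on $\Theta$. Consistency follows.
\end{proof}

\end{document}
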